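# A Short Proof of Completeness for Learning Singly Recursive Relations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a simpler proof of the completeness theorem of Aha, Lapointe, Ling, and Matwin for CRUSTACEAN, an algorithm that induces logic programs with one base clause and one recursive clause. The theorem says that the algorithm finds the least general singly recursive programs that fit its examples, and also the programs formed from their least general roots. It concerns the idealized algorithm, without the depth constraint, and programs whose recursive clause is needed for some positive example. We show that the theorem is false without either convention. Our proof builds a single candidate from derivations of the examples and identifies it with the target. This handles both clauses together, treats roots by the same construction, and closes two gaps in the original argument.

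## 1 MOTIVATION

CRUSTACEAN (Aha, Lapointe, Ling, & Matwin, 1994a) learns a recursive program by repeatedly taking subterms of its examples and generalizing the results. Aha et al. (1994b, Theorem 1) stated and argued that this search is complete for a class of programs called SR. They reconstruct the base clause first. They then reconstruct the recursive clause one argument at a time, using differences of terms and a triply indexed family of embedding terms. Each reconstruction ends by refuting two cases, one for least general programs and one for roots.

We keep their idea that a least general generalization (lgg) is trapped between the examples and the target. Three changes remove the bookkeeping:

1. We decompose whole atoms. A derivation is then a sequence $e, g(e), g^2(e), \ldots$ for a single map $g$.
2. We generalize the last atoms of the derivations to get one clause and all their other atoms to get the other. One comparison recovers both clauses.
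3. We start from derivations in the least general program and subdivide their steps. The same construction then serves for that program and for its roots.

Section 2 reviews the algorithm and proves the theorem. Section 3 compares the two proofs and tests the conventions on examples. Section 4 discusses related work, and Section 5 concludes.

## 2 Review of CRUSTACEAN

### 2.1 DESCRIPTION

The inputs are finite sets $P$ and $N$ of positive and negative examples, which are atoms of one predicate. A program *covers* the atoms that it logically implies.

Write $C \succeq D$ if $D$ is an instance of $C$. For the clauses considered here, this is θ-subsumption. We apply $\succeq$ to programs clause by clause. We identify clauses that differ by a renaming of variables, which makes $\succeq$ a partial order. Every nonempty finite set $X$ of atoms of one predicate has an lgg, characterized by

$$A \succeq \mathrm{lgg}(X) \iff A \succeq x \text{ for all } x \in X$$

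(Plotkin, 1970; Reynolds, 1970).

A *decomposition* $g$ is a list of generating terms, one per argument. Each is a path of function symbols and argument positions, and at least one path is nonempty. The atom $g(A)$ is obtained by replacing each argument of $A$ with the subterm at the end of its path, provided that these paths exist. The class SR consists of the programs

$$(B,\ H \leftarrow g(H)),$$

where $B$ and $H$ are atoms and $g$ is a decomposition. Equivalently, each argument of the body is a subterm of the corresponding argument of the head, and at least one is a proper subterm.

Table 1 gives the algorithm in this notation. Its lggs are taken over whole atoms, so arguments can share variables, as they do in the `append` clause learned by Aha et al. (1994b).

Table 1: The idealized CRUSTACEAN algorithm

```
For each decomposition g, and each choice of depths k_e ≥ 0
(e in P), not all zero, for which every g^(k_e)(e) is defined:
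  1. B := lgg { g^(k_e)(e) : e in P }
  2. H := lgg { g^t(e) : e in P, 0 ≤ t < k_e }
  3. R := (H ← g(H))
  4. Form the candidate (B,R)

Output one copy of each candidate that
  a. covers every example in P and none in N,
  b. is not infinitely recursive, and
  c. has a base clause that fails to subsume some example in P
```

### 2.2 CONSTRAINTS

Aha et al. (1994b) list three search constraints. The first two require one depth per example and one decomposition for all examples, and Table 1 includes both. The third, the *depth constraint*, speeds up the implementation by requiring some $k_e \ge 2$. It is not part of the idealized algorithm.

Condition (c) comes from their specification of the outputs. They also mention a filter for redundant relations without defining it, and we take this to remove duplicates. Section 3 shows why these conventions are needed.

### 2.3 COMPLETENESS THEOREM

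The $d$th *power* $R^d$ of a recursive clause $R$ is obtained by resolving $d$ renamed copies of $R$ in sequence, and $R$ is a $d$th *root* of $R^d$ (Muggleton, 1992). A program is an *lgg under implication* of $P$ if it is minimal under implication among the programs of SR that cover $P$. That is, any such program that it implies also implies it. A *least general* $d$th root of a clause is minimal in the same sense among its $d$th roots of the form $H \leftarrow g(H)$.

An *$R$-chain* is a sequence of atoms $A_0, \ldots, A_k$, with $k \ge 0$, in which every *step* $A_t \leftarrow A_{t+1}$ is an instance of $R$. We use three elementary facts about a program $(B,R)$ in SR.

**F1.** *If $R$ is $H \leftarrow g(H)$, its instances are the clauses $A \leftarrow g(A)$ with $H \succeq A$.* This holds because $g(H\theta) = g(H)\theta$. In particular, SR is closed under taking instances, and each step of a chain reduces the number of symbol occurrences.

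**F2.** *The clause $A \leftarrow A'$ is an instance of $R^d$ if and only if an $R$-chain of $d$ steps leads from $A$ to $A'$.* Such a chain is given by a unifier of each body with the next head in $d$ renamed copies of $R$. The power $R^d$ is given by the most general such unifier.

**F3.** *The program $(B,R)$ implies an atom $A$ if and only if an $R$-chain leads from $A$ to an instance of $B$. If it implies $A \leftarrow A'$, then an $R$-chain leads from $A$ to an instance of $B$ or to $A'$.* A chain to an instance of $B$ proves $A$ by modus ponens. For the remaining claims, replace the variables of $A$ and $A'$ by new constants. The ground atoms that begin a chain of the stated kind form a model of $(B,R)$, and in the second case also of $A'$. This model must therefore contain $A$.

**Theorem 1** (Aha et al., 1994b). *The algorithm of Table 1 outputs each program $LP=(BC,RC)$ of SR that satisfies both of the following:*

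1. *$LP$ covers all of $P$ and none of $N$, and its recursive clause is needed: some example in $P$ is not an instance of $BC$.*
2. *Either $LP$ is an lgg under implication of $P$, or $RC$ is a least general $d$th root, with $d \ge 2$, of a clause $RC'$ for which $LP'=(BC,RC')$ is an lgg under implication of $P$.*

**Proof of Theorem 1:**
We first prove a rule that turns implication into equality. We then construct one candidate and use the rule to identify it with $LP$.

*Rule. Suppose that $(BC,C)$ is in SR and covers $P$, and that $(BC,C) \succeq (B,R)$. If $(B,R)$ implies $(BC,C)$, then the two programs are equal.*

By F3, an $R$-chain leads from $BC$ to an instance of $B$, which is also an instance of $BC$. Steps shrink atoms and substitutions never do, so this chain has no steps. Hence $B \succeq BC$.

Now write $C$ as $A \leftarrow g(A)$. Some positive example is not an instance of $BC$, so by F3 it is an instance of $A$. Thus $A$ is not an instance of $BC$, or of $B$, and it differs from $g(A)$. Since $(B,R)$ implies $C$, F3 shows that $A$ begins an $R$-chain with at least one step. So $A$ is an instance of the head of $R$. As an instance of $C$, the clause $R$ also uses $g$, and F1 gives $R \succeq C$. This proves the rule.

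*Construction.* In the first case of Property 2, set $d=1$ and $LP'=LP$. In both cases $LP'=(BC,RC^d)$ is then an lgg under implication of $P$.

For each $e \in P$, choose an $RC^d$-chain from $e$ to an instance of $BC$ (F3), and split each step into $d$ steps of $RC$ (F2). If $RC$ is $H_0 \leftarrow g(H_0)$, the resulting chain is

$$e,\ g(e),\ \ldots,\ g^{k_e}(e), \qquad \text{where } d \text{ divides } k_e.$$

By Property 1, some $k_e$ is positive. Table 1 therefore forms a candidate $(B,R)$ from $g$ and these depths.

The atom $BC$ generalizes the last atoms of our chains, and $H_0$ generalizes all their other atoms. The atom $B$ and the head of $R$ are the lggs of these same two sets. By F1, it follows that $LP \succeq (B,R)$ and that our chains are $R$-chains ending in instances of $B$.

*Identification.* Read $d$ steps at a time, the chains show that $(B,R^d)$ covers $P$. Every $R$-chain is an $RC$-chain, so F2 gives $LP' \succeq (B,R^d)$. In particular, $(B,R^d)$ is in SR. Since $LP'$ is least general, $(B,R^d)$ implies $LP'$, and the rule yields

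$$B = BC \quad\text{and}\quad R^d = RC^d.$$

If $d=1$, this says that $(B,R)=LP$. If $d \ge 2$, it says that $R$ is a $d$th root of $RC'$. Since $RC \succeq R$ and $RC$ is a least general root, $R$ implies $RC$. The rule again gives $(B,R)=LP$.

Thus $LP$ is a candidate. It meets conditions (a) and (c) by Property 1, and condition (b) because its steps shrink atoms. ■

The proof compares $LP'$ and $RC$ only with their own instances. It therefore also applies if minimality is measured by θ-subsumption, or by implication between corresponding clauses.

## 3 EVALUATION

Our proof has one construction, where the original has one for each clause. It needs no term differences, embedding terms, or indices for arguments. It also supplies two things that the original lacks.

The first is the rule. Aha et al. (1994b) infer that a proper instance of a clause gives a more specific program. Under implication this needs proof, since the remaining clause might restore what was lost. The second is the choice of depths, which we examine next.

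**Observation #1: For roots, the depths cannot be chosen arbitrarily.** Let $N$ be empty, and let

$$P=\{p([0]),\ p([0,0]),\ p([1,2,0]),\ p([3,4,5,6,0])\},$$

$$\begin{aligned}
BC &= p([0|X]),\\
RC &= p([U,V|T]) \leftarrow p([V|T]),\\
RC' = RC^2 &= p([U,V,W|T]) \leftarrow p([W|T]).
\end{aligned}$$

The program $LP'=(BC,RC')$ covers $P$. To see that it is least general, let $(B,R)$ in SR cover $P$ and follow from $LP'$. By F3, the head of $R$ is an instance of $BC$ or of $p([U,V,W|T])$. In the first case $B$ must generalize the two long examples, and $LP'$ implies no such atom. So the second case holds, and $B$ generalizes the two short examples. As $LP'$ implies $B$, this forces $B=BC$. The long examples now force the head of $R$ to be $p([U,V,W|T])$, and F3 forces its body to be $p([W|T])$. Hence $(B,R)=LP'$.

Any square root of $RC'$ in SR takes the tail of the list and, by F2, has a head that generalizes $p([V,W|T])$. It therefore subsumes $RC$. So $RC$ is a least general root, and $LP=(BC,RC)$ satisfies Theorem 1.

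The original proof gives an example a positive depth whenever $LP$ permits one. Here that yields the depths $0,1,2,4$ and the base clause $p([0])$, although that proof concludes that the result is $BC$. Our construction uses the depths $0,0,2,4$ and recovers $LP$.

This example also bears on the redundancy filter. The depths $0,1,2,4$ give the candidate $(p([0]),RC)$, which covers $P$ and is a proper instance of $LP$. A filter that dropped candidates for subsuming other candidates would lose $LP$ and make the theorem false.

**Observation #2: The recursive clause must be needed.** As printed in 1994, Property 1 asks only that some example resolve, through a power of $RC$, to an instance of $BC$. The accompanying proof reads this as saying that $RC$ has to be used, and we have adopted that reading. It excludes only programs that condition (c) forbids as outputs.

The literal wording is too weak. Take $P=\{p(s(a)),p(b),p(c)\}$ and let $N$ be empty. Every program of SR that covers $P$ has base clause $p(X)$, so all such programs are equivalent and least general. The program $(p(X),\ p(s(Y)) \leftarrow p(Y))$ thus satisfies the printed properties. However, the only candidate has the recursive clause $p(s(a)) \leftarrow p(a)$.

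**Observation #3: The depth constraint sacrifices completeness.** For $P=\{p(0),p(s(0))\}$ and empty $N$, the program $(p(0),\ p(s(0)) \leftarrow p(0))$ satisfies Theorem 1, but neither example can be decomposed twice. With the constraint in force, our proof still applies whenever we can choose some $k_e \ge 2$. This is always possible in the root case. In the other case, it is possible whenever some positive example has an $RC$-chain of at least two steps to an instance of $BC$.

## 4 RELATED WORK

The closest work is that of Aha et al. (1994b), which expands a proof sketch from Aha et al. (1994a). We know of no other proof. The theorem, the algorithm, and the strategy of comparing the target with an lgg of decomposed examples are theirs. Their algorithm extends LOPSTER (Lapointe & Matwin, 1992).

Powers and roots are due to Muggleton (1992), and Idestam-Almquist (1995) studies their relation to implication. Fact F2 is a case of the lifting argument of Robinson (1965). Fact F3 is a case of the least model semantics of van Emden and Kowalski (1976). The second half of our rule parallels a result of Gottlob (1987): if one clause implies another that is not a tautology, its positive part subsumes the other's positive part.

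Generalizing a clause just enough to support derivations of the examples also underlies the forced simulation method of Cohen (1995), which learns function-free determinate programs.

## 5 CONCLUSION

We proved that idealized CRUSTACEAN outputs every least general program of SR, and every program formed from a least general root of its recursive clause, provided that the program fits the examples and needs its recursion. The algorithm tries every decomposition and every choice of depths, so one of its candidates is built from derivations in the least general program. That candidate supports the same derivations and is an instance of the target. Minimality then forces it to equal the target.
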